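# Acceleration Forces Exponential Sensitivity: A Sharp Trade-off for First-Order Convex Minimization in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods, possibly randomized, that minimize a smooth convex function over the unit ball of an infinite-dimensional Hilbert space from $N$ values and gradients taken in the ball. The sensitivity of a method is the Lipschitz constant, in the Wasserstein distance, of its output as a function of the linear term of the objective. For small $\varepsilon$ and $N\ge4\varepsilon^{-1/2}$, we prove that the least sensitivity compatible with expected error $\varepsilon$ is $\Theta(1/\varepsilon)\exp(\Theta(1/(N\varepsilon)))$. Thus every method with Nesterov's rate is exponentially sensitive, and polynomial sensitivity saves exactly one logarithmic factor over gradient projection. If sensitivity $O(1/\varepsilon)$ is required only at a prescribed perturbation size $\delta\le\varepsilon^4$, at least of order $\min\{1/\varepsilon,\sqrt{\log(1/\delta)/\varepsilon}\}$ evaluations are still needed. As an application, the logarithmic factors in the uniformly stable algorithm of Attia and Koren cannot all be removed by a deterministic method that queries only the empirical risk.

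## 1. Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space, $C$ is its closed unit ball, and $P_C$ is the metric projection. Let $\mathcal F$ be the class of convex functions $f:H\to\mathbb R$ with $1$-Lipschitz gradient and $\nabla f(0)=0$. For $f\in\mathcal F$ and $b\in C$, we study the problem
$$\min_{x\in C}f_b(x),\qquad f_b(x)=f(x)-\langle b,x\rangle. \tag{1.1}$$
This is the variational inequality $\mathrm{VI}(A,C)$ for the inverse-strongly monotone mapping $A=\nabla f-b$.

The fixed point approach to such problems starts from the gradient projection step
$$x_{n+1}=P_C(x_n-\lambda_nAx_n). \tag{1.2}$$
Takahashi and Toyoda [1] combined this step with a nonexpansive mapping. Yao, Liou, and Yao [2] studied an anchored extragradient version. Wangkeeree [3] added an equilibrium problem and a sequence of nonexpansive mappings with summable variation. The argument of [3] rests on comparing two steps made with slightly different data, and it lets $\lambda_n$ tend to zero so that the steps become almost nonexpansive. This suggests asking how much speed must be given up by a method that does not amplify changes in its data.

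For (1.1), the scheme (1.2) reaches error $\varepsilon$ in $O(1/\varepsilon)$ steps, and its output is $O(1/\varepsilon)$-Lipschitz in $b$. Nesterov's method [4] needs only $O(\varepsilon^{-1/2})$ steps, which is optimal [5].

The stability of these two methods has been studied in learning theory. Hardt, Recht, and Singer [6] exploited the nonexpansiveness of gradient steps. Chen, Jin, and Yu [7] showed that Nesterov's method is polynomially stable on quadratics. Attia and Koren [8] proved that it is exponentially unstable on general smooth convex functions, and asked whether another accelerated method is polynomially stable. Ahn et al. [9] conjectured that optimal reproducibility requires of order $1/\varepsilon$ gradients.

Attia and Koren [10] and Zhang et al. [11] then obtained stable methods with nearly optimal rates. These methods solve a regularized problem to a precision that depends on the size $\delta$ of the perturbation. For (1.1), this costs $O(\varepsilon^{-1/2}\log(1/\delta))$ gradients. Whether the logarithmic factors can be removed is posed as an open problem in [10]. A related result of Devolder, Glineur, and Nesterov [12] shows that fast methods must accumulate oracle errors, but it concerns the objective value and not the returned point.

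In this paper we prove lower bounds for all methods that evaluate $f$ and $\nabla f$ at $N$ points of $C$. They may be adaptive and randomized, and no linear span condition is imposed. For small $\varepsilon$ and $N\ge4\varepsilon^{-1/2}$, Theorem 3.1 shows that the best Lipschitz constant with respect to $b$ is
$$\Theta(1/\varepsilon)\,\exp\big(\Theta(1/(N\varepsilon))\big). \tag{1.3}$$
Exponential instability is therefore shared by every method with the optimal rate, and the dependence on $\delta$ in the regularization approach is unavoidable. Theorem 3.3 gives an explicit lower bound for a prescribed $\delta\le\varepsilon^4$. In Section 4 it yields a negative answer to the question of [10] for deterministic methods that query only the empirical risk. The results are dimension-free worst-case bounds. We do not treat a fixed dimension or dependence on a starting point.

Several tools are borrowed. The upper bound uses the argument of Beck and Teboulle [13], with an inner loop in the spirit of [14]. The lower bounds use chain functions [5], random rotations [15, 16], smoothing by infimal convolution [17], and symmetrization of polynomials [18]. The new ingredients are Lemma 2.4, which converts stability into linear constraints on a single run, and the functions to which we apply it.

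## 2. Preliminaries

**Definition 2.1.** An *$N$-step method*, $N\ge1$, receives $b$ and a random seed and produces points $x_1,\dots,x_{N+1}\in C$. Each $x_k$ is a measurable function of $b$, the seed, and the pairs $(f(x_i),\nabla f(x_i))$ with $i<k$. The output is $X(f,b)=x_{N+1}$.

The method is *$\varepsilon$-accurate* if $\mathbb Ef_b(X(f,b))\le\min_Cf_b+\varepsilon$ for all $f\in\mathcal F$ and $b\in C$. It is *$(\sigma,\delta)$-stable* if
$$W_1\big(X(f,b),X(f,b')\big)\le\sigma\big(\|b-b'\|+\delta\big)\qquad\forall f\in\mathcal F,\ b,b'\in C. \tag{2.1}$$
Here $W_1(X,X')$ is the infimum of $\mathbb E\|X-X'\|$ over all couplings.

The case $\delta=0$ is Lipschitz stability. For $\delta>0$, it suffices that the left side of (2.1) be at most $\sigma\delta$ whenever $\|b-b'\|\le\delta$, as one sees by subdividing a segment.

We put
$$\mu=10^4\varepsilon$$
and assume $\mu\le10^{-4}$. The letters $E$ and $V$ denote finite-dimensional Euclidean spaces, and $P_Z$ is the orthogonal projection onto a subspace $Z$. We write $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y1_{\mathcal A}]$. A function $g$ is *$\nu$-weakly convex* if $g+\frac\nu2\|\cdot\|^2$ is convex. Its Moreau envelope is
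$$\widehat g(\xi)=\min_p\big\{g(p)+\tfrac12\|\xi-p\|^2\big\}.$$

**Lemma 2.2.** *Let $g:V\to\mathbb R$ be $\nu$-weakly convex, where $0\le\nu\le1/3$.*

(i) *The minimizer $J_g\xi$ is unique and continuous in $\xi$, and $\nabla\widehat g=I-J_g$. The function $\widehat g$ is $\frac32\nu$-weakly convex, and $\widehat g-\frac12\|\cdot\|^2$ is concave.*

(ii) *If another such function $g_1$ agrees with $g$ near $J_g\xi$, then $\widehat g_1=\widehat g$ near $\xi$.*

(iii) *If $g=g\circ P_Z$, then $\widehat g=\widehat g\circ P_Z$ and $J_gZ\subseteq Z$.*

*Proof.* Part (i) follows from the convex case [19, Chapter 12] and the identity
$$\tfrac12\|\xi-p\|^2-\tfrac\nu2\|p\|^2=\tfrac1{2(1-\nu)}\big(\|\xi-(1-\nu)p\|^2-\nu\|\xi\|^2\big).$$
Part (ii) holds because $J_g$ is continuous and a local minimizer of a convex function is global. For (iii), minimize separately over $Z$ and $Z^\perp$. $\square$

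Let $g:V\to\mathbb R$ be $2\mu$-weakly convex and vanish near $0$. For a linear isometry $U:V\to H$, put
$$f^{g,U}(x)=\tfrac12\widehat g(U^*x)+\mu\|x\|^2. \tag{2.2}$$
By Lemma 2.2, $f^{g,U}\in\mathcal F$. If $g$ is $\mu$-weakly convex, then $f^{g,U}$ is $\mu$-strongly convex.

Fix a method and $b\in V$ with $\|b\|\le1$. Choose $U$ uniformly among the isometries into a fixed $d$-dimensional subspace of $H$, independently of the seed, and run the method on $(f^{g,U},Ub)$. We call $(U^*x_1,\dots,U^*x_{N+1})$ the *$d$-dimensional run for $(g,b)$*. It takes values in a compact set. A limit in law $(\xi_1,\dots,\xi_{N+1})$ along a sequence $d\to\infty$ is called a *limit run*.

**Lemma 2.3.** *Every limit run for $(g,b)$ has the following properties.*

(i) *Let $Z$ be a subspace containing $b$, and let $O_Z$ be the interior of $\{\widehat g=\widehat g\circ P_Z\}$. Almost surely, $\xi_1,\dots,\xi_{k-1}\in O_Z$ implies $\xi_k\in Z$.*

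(ii) *Suppose that the method is $\varepsilon$-accurate, that $g$ is $\mu$-weakly convex, and that the solution $\xi^*$ of $\frac12\nabla\widehat g(\xi)+2\mu\xi=b$ has norm at most $1$. Then $\mathbb E\|\xi_{N+1}-\xi^*\|^2\le2\cdot10^{-4}$.*

*Proof.* Replace $\widehat g$ by $\widehat g\circ P_Z$ in (2.2). The resulting points $x_k'$ depend only on the seed and on $U|_Z$. Given these, the image under $U$ of a unit vector of $Z^\perp$ is uniform on the unit sphere of a space of dimension $d-\dim Z$. Hence
$$\mathbb E\operatorname{dist}(U^*x_k',Z)^2\le\frac{\dim V}{d-\dim V}.$$
If $U^*x_1,\dots,U^*x_{k-1}\in O_Z$, then $x_k=x_k'$. Since $O_Z$ is open, the portmanteau theorem gives
$$\mathbb E[\operatorname{dist}(\xi_k,Z);\ \xi_1,\dots,\xi_{k-1}\in O_Z]=0.$$
This proves (i). For (ii), strong convexity gives $\frac\mu2\mathbb E\|x_{N+1}-U\xi^*\|^2\le\varepsilon$. $\square$

In the next lemma we modify the function in a way that the method does not notice. After a small change of $b$, the modification confines the method to a subspace.

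**Lemma 2.4.** *Let $g,\psi:E\to\mathbb R$ be $\mu$-weakly convex. Suppose that $\psi(0)<g(0)$ and that $g$ vanishes near every point at which $\psi\le g$. Let $L:E\to\mathbb R^2$ be linear with $\|L\|\le1$, and put*
$$\mathcal G=\big\{p\in E:\ \psi(p-L^*Lp)-\tfrac\mu2\|Lp\|^2<g(p)\big\}.$$
*If the method is $(\sigma,\delta)$-stable, then every limit run for $(g,b)$ satisfies*
$$\mathbb E\big[\|L\xi_{N+1}\|;\ J_g\xi_1,\dots,J_g\xi_N\in\mathcal G\big]\le\sigma(\|Lb\|+\delta). \tag{2.3}$$

*Proof.* Let $V=E\oplus\mathbb R^2$ and $\Gamma(\xi,w)=L\xi+(I-LL^*)^{1/2}w$. Then $\Gamma\Gamma^*=I$, so the projection onto $Z=\ker\Gamma$ is $I-\Gamma^*\Gamma$. In particular, $P_EP_Zp=p-L^*Lp$ for $p\in E$, and $\|b-P_Zb\|=\|Lb\|$. For $\eta>0$, define
$$g_1(z)=\max\Big\{g(P_Ez),\ \psi(P_EP_Zz)-\tfrac\mu2(\|\Gamma z\|-\eta)_+^2\Big\}.$$
This function is $2\mu$-weakly convex and vanishes near $0$.

We claim that $g_1=g_1\circ P_Z$ near each $z\in Z$. If $\psi>g$ at $P_Ez$, then $g_1=\psi\circ P_EP_Z$ near $z$. Otherwise $g$ vanishes near $P_Ez$, and $g_1=\max\{0,\psi\circ P_EP_Z\}$ near $z$. This proves the claim.

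Lemma 2.2(ii) and (iii), applied to $g_1\circ P_Z$, now show that $\widehat g_1=\widehat g_1\circ P_Z$ near $Z$. By Lemma 2.3(i) and induction, every limit run for $(g_1,P_Zb)$ stays in $Z$. For each fixed $U$, apply (2.1) to $f^{g_1,U}$, $Ub$, and $UP_Zb$, and note that $x\mapsto\|\Gamma U^*x\|$ is $1$-Lipschitz. Averaging over $U$ gives
$$\limsup_{d\to\infty}\ \mathbb E\|\Gamma U^*X(f^{g_1,U},Ub)\|\le\sigma(\|Lb\|+\delta). \tag{2.4}$$

Define $\mathcal G_\eta$ in the same way as $\mathcal G$, with $(\|Lp\|-\eta)_+$ in place of $\|Lp\|$. Let $O$ be the interior of $\{\widehat g_1=\widehat g\circ P_E\}$. If $J_g\xi\in\mathcal G_\eta$, then $g_1=g\circ P_E$ near $(J_g\xi,0)$, so $(\xi,0)\in O$ by Lemma 2.2(ii).

Along the sequence that defines the given limit run, the $d$-dimensional runs for $(g\circ P_E,b)$ converge in law to $((\xi_k,0))_k$. Indeed, $U|_E$ is uniform, and the second components tend to zero by Lemma 2.3(i). Whenever the first $N$ points of such a run lie in $O$, it coincides with the run for $(g_1,b)$.

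Thus (2.4) and the portmanteau theorem give (2.3) with $\mathcal G_\eta$ in place of $\mathcal G$. Finally, $\mathcal G_\eta$ increases to $\mathcal G$ as $\eta\downarrow0$. $\square$

**Lemma 2.5.** *Let $Q$ be a polynomial in $m\le N$ variables that is affine in each variable, and write $Q(z,\dots,z)=\sum_jq_jz^j$. Let $\zeta_1,\dots,\zeta_m$ be independent Bernoulli variables with mean $t\in(0,1/2]$. Then*
$$|q_j|\le t^{-j}e^{3tN}\,\mathbb E|Q(\zeta)|.$$

*Proof.* We have $Q(z,\dots,z)=\sum_{u\in\{0,1\}^m}z^{|u|}(1-z)^{m-|u|}Q(u)$. For complex $z$ with $|z|=t$, its modulus is at most $\big(\frac{1+t}{1-t}\big)^N\mathbb E|Q(\zeta)|\le e^{3tN}\mathbb E|Q(\zeta)|$. Apply Cauchy's estimate. $\square$

## 3. Main results

Let $\sigma^*(N,\varepsilon)$ be the infimum of all $\sigma$ for which an $\varepsilon$-accurate, $(\sigma,0)$-stable $N$-step method exists.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le10^{-8}$ and $N\ge4\varepsilon^{-1/2}$,*
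$$\frac c\varepsilon\exp\Big(\frac c{N\varepsilon}\Big)\le\sigma^*(N,\varepsilon)\le\frac9\varepsilon\exp\Big(\frac5{N\varepsilon}\Big). \tag{3.1}$$
*The upper bound is achieved by a deterministic method that uses only gradients.*

The idea of the lower bound is as follows. On a quadratic with Hessian $S$, the output should behave like a polynomial in $S$ applied to $b$, and accuracy requires terms of high degree. A small perturbation of the quadratic records the positions of the queries. It allows us to switch on curvature independently at different queries, in a direction hidden from the method. Stability for these choices bounds the coefficients of the polynomial.

*Proof.* There are seven steps.

*Step 1 (the upper bound).* Let $T=P_C(I-\nabla f_b)$ and fix integers $m,n\ge1$. Starting from $z_0=y_1=0$, define
$$z_k=T^mP_Cy_k,\qquad y_{k+1}=z_k+\frac{k-1}{k+2}(z_k-z_{k-1}), \tag{3.2}$$
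and return $z_n$. This uses $mn$ gradients, all taken in $C$.

For $x,u\in C$, the gradient projection step satisfies $2(f_b(Tx)-f_b(u))\le\|x-u\|^2-\|Tx-u\|^2$; see [13, Lemma 2.3]. In particular, $f_b(Tx)\le f_b(x)$. Summing over the $m$ inner steps gives
$$2m\big(f_b(z_k)-f_b(u)\big)\le\|y_k-u\|^2-\|z_k-u\|^2\qquad\forall u\in C. \tag{3.3}$$
Let $x^*$ solve (1.1). Put $t_k=(k+1)/2$, $\Delta_k=f_b(z_k)-f_b(x^*)$, $w_0=0$, and $w_k=t_kz_k-(t_k-1)z_{k-1}$. Taking $u=(1-1/t_k)z_{k-1}+x^*/t_k$ in (3.3), we obtain
$$2m\big(t_k^2\Delta_k-t_k(t_k-1)\Delta_{k-1}\big)\le\|w_{k-1}-x^*\|^2-\|w_k-x^*\|^2.$$
Since $t_1=1$ and $t_k(t_k-1)\le t_{k-1}^2$, it follows that $\Delta_n\le2/(m(n+1)^2)$.

The mapping $T$ is nonexpansive in $x$ and in $b$. Hence the distances $d_k$ between the points $z_k$ for $b$ and for $b'$ satisfy
$$d_k\le2d_{k-1}+d_{k-2}+m\|b-b'\|,\qquad d_{-1}=d_0=0.$$
Therefore $d_n\le3^{n-1}m\|b-b'\|$.

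Take $n=\lceil4/(N\varepsilon)\rceil$ and $m=\lceil2/(\varepsilon n^2)\rceil$. Then $\Delta_n\le\varepsilon$, $mn\le2/(\varepsilon n)+n\le N$, and $m\le3/\varepsilon$. This proves the upper bound.

*Step 2 (a quadratic model).* From now on, fix an $\varepsilon$-accurate, $(\sigma,0)$-stable $N$-step method. For $f=\mu\|\cdot\|^2$, comparing $b=0$ with a vector of norm $2\mu$ gives $\sigma\ge1/(4\mu)$. We may therefore assume that
$$n=\lfloor1/(4000\mu N)\rfloor\ge1.$$
Put $\Lambda=32\mu n^2$. Then $12\Lambda N\le n/10$, and the hypothesis on $N$ gives $\Lambda\le1/40$.

On $E_0=\mathbb R^{2n}$, define a symmetric tridiagonal matrix $S$ by
$$\langle S\xi,\xi\rangle=2\mu\sum_{i=1}^{2n-1}(2n-i)(2n-i+1)\big(\xi(i)-\xi(i+1)\big)^2.$$
Thus $0\preceq S\preceq\Lambda I$. Let $\xi^0$ be the positive multiple of $(2n,2n-1,\dots,1)$ of norm $1/2$, and put $b=\frac12S\xi^0+2\mu\xi^0$. Direct calculation shows that $b$ is a multiple of the first basis vector and that $\|b\|\le2\mu\sqrt n\le1$.

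Let $v$ be the unit vector along the projection of $\xi^0$ onto the last $n$ coordinates. Then
$$\langle v,\xi^0\rangle\ge\tfrac16,\qquad\langle v,S^jb\rangle=0\quad(0\le j<n). \tag{3.4}$$

We flatten the quadratic near the origin. Let $t_0=\frac12\langle S\xi^0,\xi^0\rangle$. Choose a smooth convex function $\Psi$ with $\Psi=0$ on $(-\infty,t_0/4]$, $\Psi'=1$ on $[t_0/2,\infty)$, and $\Psi''\le8/t_0$. On any space containing $E_0$, write $\pi=P_{E_0}$ and put
$$h_0(\xi)=\Psi\big(\tfrac12\langle S\pi\xi,\pi\xi\rangle\big),\qquad\omega(\xi)=\Psi'\big(\tfrac12\langle S\pi\xi,\pi\xi\rangle\big)\in[0,1].$$
Then $\nabla h_0(\xi)=\omega(\xi)S\pi\xi$ and $0\preceq\nabla^2h_0\preceq9\Lambda I$. Fix $r>0$ such that $h_0$ and $\omega$ vanish when $\|\pi\xi\|\le2r$.

*Step 3 (coordinates that record the queries).* Let $\eta>0$ be sufficiently small in terms of $N$ and $\varepsilon$. The constants implied by $O(\cdot)$ below depend only on $N$ and $\varepsilon$.

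Fix a smooth function $\varphi\ge0$, supported in $[-3/4,3/4]$, whose integer translates sum to $1$. It is constant near every integer. Fix also a smooth compactly supported function $\rho$ with $\rho(t)=t$ on $[-2,2]$.

Let $M=4N^2(N+1)$ and $B_0=1$. We construct coordinate spaces $E_0\subseteq E_1\subseteq\dots\subseteq E_M=E$, and write $P_\ell=P_{E_\ell}$. Given $E_{\ell-1}$ and $B_{\ell-1}$, choose a mesh $\beta_\ell>0$ with
$$\beta_\ell\sqrt{\dim E_{\ell-1}}\le\frac\eta{B_{\ell-1}},\qquad\beta_\ell\le\frac{\beta_{\ell-1}}{10N\dim E_{\ell-1}}\quad(\ell\ge2). \tag{3.5}$$
Let $\mathcal C_\ell$ be the set of points $\alpha$ of the lattice $\beta_\ell\mathbb Z^{\dim E_{\ell-1}}\subset E_{\ell-1}$ with $\|\alpha\|\le2$ and $\|\pi\alpha\|\ge2r$. Form $E_\ell$ by adding one new coordinate $\xi(\alpha)$ for each $\alpha\in\mathcal C_\ell$. Put
$$\chi_\alpha(\xi)=\prod_i\varphi\Big(\frac{\xi(i)-\alpha(i)}{\beta_\ell}\Big),\qquad h_\ell(\xi)=s_\ell\sum_{\alpha\in\mathcal C_\ell}\chi_\alpha(\xi)\,\rho(\xi(\alpha)),$$
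where $i$ runs over the coordinates of $E_{\ell-1}$. The function $\chi_\alpha$ is supported in
$$D_\alpha=\{\xi:\ \|P_{\ell-1}\xi-\alpha\|_\infty\le\tfrac34\beta_\ell\}.$$
Choose $s_\ell>0$ so small that $\|\nabla h_\ell\|$ and $\|\nabla^2h_\ell\|$ are everywhere at most $2^{-\ell}\eta/B_{\ell-1}$. Finally, put $B_\ell=B_{\ell-1}(1+2|\mathcal C_\ell|/s_\ell)$.

Let $h=h_0+\dots+h_M$. For small $\eta$, we have $-\frac\mu2I\preceq\nabla^2h\preceq\frac12I$, and $h$ vanishes on $\{\|\pi\xi\|<r\}$. Since $I-\nabla h$ is a diffeomorphism of $E$, we may define $g$ by
$$g(\xi-\nabla h(\xi))=h(\xi)-\tfrac12\|\nabla h(\xi)\|^2.$$
At the point $\xi-\nabla h(\xi)$, differentiation gives $\nabla g=\nabla h(\xi)$ and $\nabla^2g=\nabla^2h(\xi)(I-\nabla^2h(\xi))^{-1}$. Hence $g$ is smooth and $\mu$-weakly convex, it vanishes on $\{\|\pi p\|<r\}$, and
$$\widehat g=h,\qquad J_g=I-\nabla h.$$

Let $(\xi_1,\dots,\xi_{N+1})$ be a limit run for $(g,b)$. The point $\xi^*$ of Lemma 2.3(ii) is within $\eta/\mu\le0.01$ of $\xi^0$. By Markov's inequality, $\|\xi_{N+1}-\xi^*\|\le0.03$ with probability at least $3/4$. Thus (3.4) gives
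$$\mathbb P\big(\langle v,\xi_{N+1}\rangle\ge\tfrac18\big)\ge\tfrac34. \tag{3.6}$$

*Step 4 (reading the records).* For a function $\kappa:E\to[0,1]$, define linear maps $Y_\ell^\kappa:E\to E_{\ell-1}$ by
$$Y^\kappa_\ell\xi=\frac1{s_\ell}\sum_{\alpha\in\mathcal C_\ell}\xi(\alpha)\,\kappa(\alpha)\,\omega(\alpha)\,\alpha.$$
They satisfy $Y_\ell^\kappa=Y_\ell^\kappa P_\ell$, they vanish on $E_{\ell-1}$, and their norms are at most $B_\ell/B_{\ell-1}$. We omit $\kappa$ when $\kappa\equiv1$.

Suppose that $\|\xi\|\le1$ and that $\kappa(\alpha)=\kappa(\xi)$ for all $\alpha\in\mathcal C_\ell$ with $\xi\in D_\alpha$. Then
$$Y_\ell^\kappa\nabla h(\xi)=\kappa(\xi)\omega(\xi)P_{\ell-1}\xi+O(\eta/B_{\ell-1}). \tag{3.7}$$
Indeed, the terms $h_i$ with $i<\ell$ contribute nothing, and those with $i>\ell$ contribute at most $\eta/B_{\ell-1}$ in norm. The term $h_\ell$ contributes $\kappa(\xi)\sum_\alpha\chi_\alpha(\xi)\omega(\alpha)\alpha$. The lattice points omitted from $\mathcal C_\ell$ would add nothing to this sum, so (3.7) follows from (3.5) and the partition of unity.

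In particular, the maps $R_\ell=\pi-S\pi Y_\ell$ satisfy
$$R_\ell b=b,\qquad R_\ell\nabla h(\xi)=O(\eta)\quad(\|\xi\|\le1). \tag{3.8}$$

Next, almost surely, for all $\alpha$ and $k$,
$$\xi_k(\alpha)\ne0\quad\Longrightarrow\quad\xi_i\in D_\alpha\ \text{ for some }i<k. \tag{3.9}$$
To see this, let $\xi(\alpha)=0$ and $\xi\notin D_\alpha$. Near $\xi$, the function $h$ does not depend on the coordinate $\alpha$, because $\chi_\alpha$ vanishes there and $\varphi$ is constant near the integers. Lemma 2.3(i), applied inductively with $Z=\{\xi:\xi(\alpha)=0\}$, gives (3.9).

The vector $Y^\kappa_{\ell+1}\cdots Y^\kappa_{\ell+i}\xi_k$ is the sum, over all $\alpha_u\in\mathcal C_{\ell+u}$, of the terms
$$\Big(\prod_{u=1}^i\frac{\kappa(\alpha_u)\omega(\alpha_u)}{s_{\ell+u}}\Big)\ \xi_k(\alpha_i)\,\alpha_i(\alpha_{i-1})\cdots\alpha_2(\alpha_1)\ \alpha_1. \tag{3.10}$$
Call $(\alpha_1,\dots,\alpha_i)$ a *chain for $\xi_k$* if $\xi_k(\alpha_i)\alpha_i(\alpha_{i-1})\cdots\alpha_2(\alpha_1)\ne0$. In a chain, $\alpha_{u+1}(\alpha_u)$ is a nonzero integer multiple of $\beta_{\ell+u+1}$. Hence
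$$|\xi(\alpha_u)|\ge\tfrac14\beta_{\ell+u+1}\qquad\forall\xi\in D_{\alpha_{u+1}}. \tag{3.11}$$
Using (3.9) and (3.11) alternately, we find indices $k>k_i>\dots>k_1\ge1$ with $\xi_{k_u}\in D_{\alpha_u}$. Consequently,
$$Y^\kappa_{\ell+1}\cdots Y^\kappa_{\ell+i}\xi_k=0\qquad(i\ge k). \tag{3.12}$$

*Step 5 (choice of scales).* For $i,k\le N$, write $i\sim_\ell k$ if $\|P_{\ell-1}(\xi_i-\xi_k)\|_\infty\le\beta_\ell$. These relations decrease with $\ell$, so they change at most $N^2/2$ times.

Split the levels $1,\dots,M$ into $2N^2$ consecutive blocks of length $2N+2$. By averaging, there is a block $\{a,\dots,a+2N+1\}$ on which the relation is constant with probability at least $3/4$. Fix this block. Let $\mathcal A$ be the event that the relation is constant on it and that $\langle v,\xi_{N+1}\rangle\ge1/8$. By (3.6), $\mathbb P(\mathcal A)\ge1/2$.

Put $m=a+N$. Substitute $\pi=R_\ell+S\pi Y_\ell$ successively for $\ell=m,m-1,\dots,a$. The remainder has $N+1$ factors $Y_\ell$, so it vanishes at $\xi_{N+1}$ by (3.12). Hence
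$$\langle v,\xi_{N+1}\rangle=\sum_{j=0}^NT_j,\qquad T_j=\big\langle v,\ S^jR_{m-j}Y_{m-j+1}\cdots Y_m\xi_{N+1}\big\rangle. \tag{3.13}$$

*Step 6 (a random linear test).* Independently of the run, tile $E_{a-1}$ by a uniformly shifted grid of cubes of side $\beta_a$. Give each cube an independent Bernoulli variable with mean $t=4\Lambda$. The *cube of $\xi$* is the cube containing $P_{a-1}\xi$. Let $\kappa(\xi)$ be half the Bernoulli variable of that cube.

Let $\mathcal B$ be the event that, for every $k\le N$, the point $P_{a-1}\xi_k$ has sup-norm distance greater than $\beta_{a+1}$ from the boundary of its cube. By (3.5), $\mathcal B$ has probability at least $1/2$ conditionally on the run. On $\mathcal B$, if $\xi_k\in D_\alpha$ for some $k\le N$ and some $\alpha$ of level greater than $a$, then $\xi_k$ and $\alpha$ have the same cube.

Fix $j\in\{0,\dots,N\}$, put $\ell=m-j$, and define linear functionals
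$$\theta_i(\xi)=\big\langle v,\ S^jR_\ell Y^\kappa_{\ell+1}\cdots Y^\kappa_{\ell+i}\xi\big\rangle,\qquad\theta=\sum_{i=0}^N\theta_i.$$
We have $\theta_i=\theta_i\circ P_{\ell+i}$, $\|\theta_i\|\le2B_{\ell+i}$, and $\theta(b)=\langle v,S^jb\rangle$.

Work on $\mathcal B$, fix $k\le N$, and write $G=\nabla h(\xi_k)$ and $u=\kappa(\xi_k)\omega(\xi_k)\in[0,1/2]$. By (3.8), $\theta_0(G)=O(\eta)$. By (3.7), $\theta_i(G)=u\,\theta_{i-1}(\xi_k)+O(\eta)$ for $i\ge1$. Also $\theta_N(\xi_k)=0$ by (3.12). Summing gives
$$\theta(G)=u\,\theta(\xi_k)+O(\eta).$$
Let $p=J_g\xi_k=\xi_k-G$, so that $G=\nabla g(p)$. Then $\theta(G)=\frac u{1-u}\theta(p)+O(\eta)$, and hence
$$\theta(G)\theta(p)+\tfrac\mu2\theta(p)^2\ge-O(\eta^2).$$
Moreover, $\langle\pi G,\pi p\rangle\ge-O(\eta)$, because $\omega S(I-\omega S)\succeq0$.

Put $w=2^{-n}\Lambda^N$ and $\Theta\xi=(\theta(\xi),w\pi\xi)$. If $\eta$ is small enough, then on $\mathcal B$ each point $p=J_g\xi_k$, $k\le N$, satisfies
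$$\|\pi p\|<\tfrac r2\qquad\text{or}\qquad\langle\Theta\nabla g(p),\Theta p\rangle+\tfrac\mu2\|\Theta p\|^2\ge\tfrac18\mu w^2r^2-O(\eta)>0. \tag{3.14}$$

The proof of Lemma 2.4 is unchanged when $\mathbb R^2$ is replaced by any finite-dimensional Euclidean space; here we use $\mathbb R\oplus E_0$. For fixed $\kappa$ and small $\tau>0$, apply it with
$$L=\tau\Theta,\qquad\psi(p)=g(p)+\tau^3\big(\|\pi p\|^2-\tfrac14r^2\big).$$
Its hypotheses hold because $g$ vanishes on $\{\|\pi p\|<r\}$.

A point satisfying (3.14) belongs to $\mathcal G$ for all small $\tau$. In the first case, $\psi<0=g$ near $p$. In the second case, Taylor's formula gives
$$\psi(p-L^*Lp)-\tfrac\mu2\|Lp\|^2-g(p)=-\tau^2\big(\langle\Theta\nabla g(p),\Theta p\rangle+\tfrac\mu2\|\Theta p\|^2\big)+o(\tau^2).$$
Divide (2.3) by $\tau$, let $\tau\to0$ using Fatou's lemma, and average over the grid and its variables. By (3.4), we obtain
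$$\mathbb E\big[|\theta(\xi_{N+1})|;\mathcal B\big]\le\sigma\|b\|\big(\Lambda^j1_{\{j\ge n\}}+w\big). \tag{3.15}$$

*Step 7 (extraction of the coefficients).* Work on $\mathcal A\cap\mathcal B$. Two of the points $\xi_1,\dots,\xi_N$ with the same cube are related by $\sim_a$, and therefore at every level of the block.

Let $(\alpha_1,\dots,\alpha_i)$ be a chain for $\xi_{N+1}$ occurring in $\theta_i$. The cube of each $\alpha_u$ is the cube of one of $\xi_1,\dots,\xi_N$. Let $k_u'$ be the first index visiting that cube. We claim that $k_u'<k_{u+1}'$.

Some point $\xi_{k_{u+1}}$ lies in $D_{\alpha_{u+1}}$, and it has the same cube as $\xi_{k_{u+1}'}$. These two points are related at level $\ell+u+2$, which belongs to the block. By (3.11) and (3.5),
$$|\xi_{k_{u+1}'}(\alpha_u)|\ge\tfrac14\beta_{\ell+u+1}-\beta_{\ell+u+2}>0.$$
By (3.9), an earlier point lies in $D_{\alpha_u}$, and so has the cube of $\alpha_u$. This proves the claim.

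Thus the members of a chain have distinct cubes. By (3.10), $\theta(\xi_{N+1})$ is a polynomial in the variables of at most $N$ cubes, and it is affine in each of them. Its homogeneous part of degree $j$ is $\theta_j(\xi_{N+1})$, which equals $2^{-j}T_j$ when all variables equal $1$.

Apply Lemma 2.5 conditionally on the run and the shift, and then use (3.15). This gives
$$\begin{aligned}\tfrac12\,\mathbb E[|T_j|;\mathcal A]\le\mathbb E[|T_j|;\mathcal A\cap\mathcal B]&\le(2\Lambda)^{-j}e^{12\Lambda N}\sigma\|b\|\big(\Lambda^j1_{\{j\ge n\}}+w\big)\\&\le2^{-j}e^{n/10}\sigma\|b\|\big(1_{\{j\ge n\}}+2^{-n}\big).\end{aligned}$$
Summing over $j$ and using (3.13), we get
$$\frac1{16}\le8\cdot2^{-n}e^{n/10}\sigma\|b\|\le16\,\sigma\mu\sqrt n\,2^{-n}e^{n/10}.$$
Hence $\sigma\ge e^{n/4}/(256\mu)$. Since $n\ge1/(8000\mu N)$, the lower bound follows. $\square$

**Corollary 3.2.** *Consider $\varepsilon$-accurate, $(\sigma,0)$-stable methods as $\varepsilon\to0$.*

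(i) *If $\sigma=K/\varepsilon$ with fixed $K\ge1$, the least number of steps is $\Theta(1/\varepsilon)$.*

(ii) *If $\sigma=\varepsilon^{-p}$ with fixed $p>1$, the least number of steps is $\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$.*

(iii) *If the number of steps is $O(\varepsilon^{-1/2})$, then $\sigma\ge\exp(\Omega(\varepsilon^{-1/2}))$.*

*Proof.* Unused queries can be added to ensure $N\ge4\varepsilon^{-1/2}$. The lower bounds, and the upper bound in (ii), then follow from (3.1). For the upper bound in (i), take $n=1$ and $m=\lceil1/(2\varepsilon)\rceil$ in (3.2). $\square$

The proof of Theorem 3.1 uses arbitrarily small perturbations. We next treat perturbations of a prescribed size, with an explicit function.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le10^{-8}$, $K\ge1$, and $0<\delta\le\varepsilon^4$. Every $\varepsilon$-accurate, $(K/\varepsilon,\delta)$-stable $N$-step method satisfies*
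$$N\ge c\min\left\{\frac1{K\varepsilon},\ \sqrt{\frac{\log(1/\delta)}{K\varepsilon}}\right\}. \tag{3.16}$$

*Proof.* We may assume $N\le1/(100\mu)$. Put
$$q=2+\frac{4(N+1)}{\log(1/\delta)},\qquad s_j=\frac\mu{50}e^{-j/q},\qquad s=s_{N+1}.$$
Then $\mu q\le1/64$ and $s\ge\mu\delta^{1/4}/50$.

Let $E$ have the orthonormal basis $u,u',e_1,\dots,e_{N+1}$. Write $\phi(p)=\langle u+u',p\rangle$ and $y_j(p)=\langle e_j,p\rangle/s_j$, and define
$$l_j(p)=\mu\big(\phi(p)-\tfrac14\big)+s_j^2\big(y_j(p)+q\big),\qquad g=\max\{0,l_1,\dots,l_{N+1}\},\qquad b=2\mu u.$$
The gradient of $l_j$ is $v_j=\mu(u+u')+s_je_j$. The function $g$ is convex and vanishes near $0$. Let $(\xi_k)$ be a limit run for $(g,b)$.

*Step 1 (one new coordinate per query).* Let $Z_k=\operatorname{span}\{u,u',e_1,\dots,e_k\}$ and $g_k=\max\{0,l_1,\dots,l_k\}$. Take $\xi\in Z_{k-1}$ and $p=J_{g_k}\xi$. Since $\xi-p$ lies in the convex hull of $0,v_1,\dots,v_k$, we have $p\in Z_k$ and $y_k(p)\ge-1$. Hence, for $i>k$,
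$$l_k(p)-l_i(p)\ge s_k^2\big(q-1-qe^{-2/q}\big)>0.$$
By Lemma 2.2, $\widehat g=\widehat g_k$ near $\xi$, so $Z_{k-1}\subseteq O_{Z_k}$. Lemma 2.3(i) and induction now give, almost surely,
$$\xi_{k+1}\in Z_k,\qquad J_g\xi_k\in Z_k\qquad(k\le N). \tag{3.17}$$
The same lemma gives $\xi_{N+1}\in\operatorname{span}\{b,v_1,\dots,v_{N+1}\}$. Therefore
$$\langle u',\xi_{N+1}\rangle=\mu\sum_{j=1}^Ny_j(\xi_{N+1}). \tag{3.18}$$

*Step 2 (accuracy).* Write $\nabla\widehat g(\xi^*)=\sum_j\lambda_jv_j$, where $\lambda_j\ge0$ and $\lambda=\sum_j\lambda_j\le1$. Then $\xi^*=u-\frac1{4\mu}\sum_j\lambda_jv_j$. The point $p^*=J_g\xi^*$ satisfies $\|p^*\|\le2$ and $\phi(p^*)\ge\frac12-2\mu$. Thus $l_1(p^*)>0$, which forces $\lambda=1$.

It follows that $\|\xi^*\|<1$ and $\langle u',\xi^*\rangle=-1/4$. By Lemma 2.3(ii) and (3.18),
$$\sum_{j=1}^N\mathbb E|y_j(\xi_{N+1})|\ge\frac1{5\mu}. \tag{3.19}$$

*Step 3 (stability).* Fix $j\le N$ and put
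$$\theta=y_j+8q\phi,\qquad\Theta=(\theta,24q\phi),\qquad\tau=\tfrac12s\sqrt\mu,\qquad\psi=\max_il_i+\mu\tau^2.$$
The hypotheses of Lemma 2.4 hold with $L=\tau\Theta$. We claim that $p=J_g\xi_k$ belongs to $\mathcal G$ for every $k\le N$. With $F_i=\langle\Theta v_i,\Theta p\rangle+\frac\mu2\|\Theta p\|^2$, this means that
$$l_i(p)+\tau^2(\mu-F_i)<g(p)\qquad\text{for all }i. \tag{3.20}$$

Since $\|\Theta v_i\|\le1+64\mu q\le2$, we have $F_i\ge-2/\mu$, and so $\tau^2(\mu-F_i)<s^2$. Thus (3.20) holds if $l_i(p)\le g(p)-s^2$.

Suppose instead that $l_i(p)>g(p)-s^2$. Since $g(p)\ge0$ and $\|p\|\le1$, this implies $\phi(p)\ge1/8$. If $i=j$, compare $l_j$ with $l_{N+1}$ and use (3.17) to obtain
$$s_j^2(y_j(p)+q)>(q-1)s^2>0.$$
So $\theta(p)>0$ when $i=j$. In all cases,
$$F_i\ge16\mu q\,\theta(p)+\tfrac\mu2\theta(p)^2+1152\mu q^2\phi(p)\ge-128\mu q^2+144\mu q^2>\mu.$$
This proves (3.20).

We have $\|\Theta b\|\le64\mu q$ and $\delta/\tau\le100\,\delta^{3/4}\mu^{-3/2}\le\mu$. Lemma 2.4 gives $\mathbb E|\theta(\xi_{N+1})|\le65\mu qK/\varepsilon$. Since $|\phi(\xi_{N+1})|\le\sqrt2$, it follows that
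$$\mathbb E|y_j(\xi_{N+1})|\le10^6Kq.$$
Together with (3.19), this yields
$$\frac1{5\mu}\le10^6KNq\le10^6K\Big(2N+\frac{8N^2}{\log(1/\delta)}\Big),$$
and (3.16) follows. $\square$

**Remark 3.4.** For a fixed sufficiently large $K$, gradient projection and the regularization approach of [10, 11] give the upper bound $O(\min\{\varepsilon^{-1},\varepsilon^{-1/2}\log(1/\delta)\})$. Thus (3.16) is sharp when $\log(1/\delta)\ge1/\varepsilon$. For larger $\delta$ it shows that a power of $\log(1/\delta)$ between $1/2$ and $1$ is necessary. We do not determine that power.

## 4. Applications

The gradient of every $f\in\mathcal F$ is $1$-inverse-strongly monotone, by the Baillon–Haddad theorem [19]. Also, the gap $\sup_{y\in C}\langle\nabla f(x)-b,x-y\rangle$ is at least $f_b(x)-\min_Cf_b$. Hence the lower bounds of Theorems 3.1 and 3.3 apply to any method that solves inverse-strongly monotone variational inequalities on $C$ to expected gap $\varepsilon$ from $N$ evaluations in $C$.

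A change of $b$ is also a constant error in the gradient. Suppose that a single $\varepsilon$-accurate method, using gradients in $C$, has output deviation $O(\delta/\varepsilon)$ under gradient errors of size $\delta$, for all small $\delta$. By Corollary 3.2(i), it needs $\Omega(1/\varepsilon)$ gradients. So the bound conjectured in [9] holds for inexact gradients when one method must serve every small error level.

We finish with empirical risk minimization. A sample $z_1,\dots,z_n$ and a loss $\ell$ define the empirical risk $\frac1n\sum_i\ell(\cdot\,;z_i)$. A deterministic algorithm is *$\gamma$-uniformly stable* [20] if its outputs $X,X'$ on any two samples that differ in one entry satisfy $\sup_z|\ell(X;z)-\ell(X';z)|\le\gamma$. With $N$ gradients of the empirical risk, the algorithm of [10] has uniform stability $O(N^2/n)$ and, up to logarithmic factors, optimization error $O(1/N^2)$.

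**Theorem 4.1.** *Let $0<\varepsilon\le10^{-8}$, $K\ge1$, and $n\ge\varepsilon^{-4}$. Consider a deterministic measurable algorithm with output in $C$ that accesses the loss and the sample only through the values and gradients of the empirical risk at $N$ points of $C$. Suppose that, for all convex losses that have $1$-Lipschitz gradient and are $3$-Lipschitz on $C$, it has optimization error at most $\varepsilon$ and is $K/(\varepsilon n)$-uniformly stable. Then*
$$N\ge c\min\left\{\frac1{K\varepsilon},\ \sqrt{\frac{\log n}{K\varepsilon}}\right\}. \tag{4.1}$$
*In particular, no family of such algorithms has both error $O(1/N^2)$ and uniform stability $O(N^2/n)$ for all $N$ and $n$.*

*Proof.* For $f\in\mathcal F$, take $\ell(x;z)=f(x)-\langle z,x\rangle$ with $\|z\|\le2$. The empirical risk is $f_b$, where $b$ is the sample mean. The algorithm therefore defines an $\varepsilon$-accurate $N$-step method.

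Let $b,b'\in C$ with $\|b-b'\|\le1/n$. The samples $(b,\dots,b)$ and $(b+n(b'-b),b,\dots,b)$ differ in one entry and have means $b$ and $b'$. Testing uniform stability at $z$ and $-z$, for unit vectors $z$, gives
$$\|X(f,b)-X(f,b')\|\le\frac K{\varepsilon n}.$$
Thus the method is $(K/\varepsilon,1/n)$-stable, and Theorem 3.3 gives (4.1).

If the error were at most $A/N^2$ and the uniform stability at most $AN^2/n$, with $A\ge1$, we could take $\varepsilon=A/N^2$ and $K=A^2$. Then (4.1) would give
$$1\ge c\min\Big\{N/A^3,\ \sqrt{(\log n)/A^3}\Big\},$$
which fails for $n=N^8$ and large $N$. $\square$
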